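# Win-loss combining scoring procedures and self-consistent monotonicity: a short proof with six alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chebotarev and Shamis proved that no win-loss combining scoring procedure defined on the indivisible preference profiles satisfies self-consistent monotonicity. We give a shorter proof, which uses one profile with six alternatives and two individuals. Every procedure of the class ties three of the alternatives, and three direct applications of the axiom break the tie. Only the weaker axiom of self-consistency is needed. A separate argument shows that no profile with fewer than six alternatives can be used.

## 1 Introduction

When preferences are incomplete, the score of an alternative should reflect the strength of its opponents. Many procedures achieve this by computing one index from the wins, another from the losses, and combining the two. The difference and the ratio of the right and left Perron eigenvectors are typical examples.

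Chebotarev and Shamis [1] collected such methods into the class of *win-loss combining scoring procedures*. Their main negative result [1, Section 7; Theorem 8 in the arXiv version] is that every member of this class defined on the indivisible profiles violates *self-consistent monotonicity* (SCM), an axiom they had introduced in [2]. Later work includes an axiomatic comparison of particular methods [3] and impossibility theorems for the weaker axiom of *self-consistency* [4, 5]. We know of no proof of the theorem other than the original one.

That proof uses seven alternatives. A lemma, which treats indices of zero, finite and infinite order separately, ties two of them. The axiom is then applied four times: twice in contrapositive form to obtain a second tie, and twice more to contradict it.

We keep the underlying idea of [1], that coinciding rows and columns of the comparison matrix force ties which the axiom forbids. What changes is the profile. Ours has six alternatives, and three of them are tied at once. The second tie and the contrapositive steps then disappear, leaving the single chain

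$$s_4>s_3\ \Longrightarrow\ s_6>s_5\ \Longrightarrow\ s_3>s_1 .$$

Indices of all orders are handled together, with no cases and no induction. The profile has two individuals where that of [1] has one, but the same argument works for one individual on seven alternatives.

Sections 2–4 give the notation, the profile and the axioms. Section 5 contains the proof, which uses nothing but the definitions. Section 6, on which the proof does not depend, treats other numbers of alternatives and individuals and shows that six alternatives are necessary.

## 2 Notation

Let $J=\{1,\ldots,n\}$ be the set of alternatives. Each of $m$ individuals compares some pairs of them. If individual $p$ prefers $i$ to $j$, then $a^p_{ij}=1$ and $a^p_{ji}=0$, and we say that $i$ *beats* $j$. A *draw* is recorded as $a^p_{ij}=a^p_{ji}=1/2$. For an uncompared pair both entries are undefined. These data form a *profile*. A *scoring procedure* assigns real scores $s_1,\ldots,s_n$ to each profile in its domain.

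Let $A=[a_{ij}]$, where $a_{ij}$ is the sum of those $a_{ij}^p$ that are defined, and $a_{ii}=0$. The *totals* of $i$ are

$$c_i^+=\sum_j a_{ij},\qquad c_i^-=\sum_j a_{ji}.$$

A profile is *indivisible* if the digraph with an arc $i\to j$ whenever $a_{ij}>0$ is strongly connected. Angle brackets denote multisets.

## 3 An Example

Two individuals report the following on six alternatives.

* **First individual:** 1 and 2 beat 5; 3 and 4 beat 6.
* **Second individual:** each of 5 and 6 beats 1, 2, 3 and draws with 4.

Thus

$$
A=\begin{pmatrix}
0&0&0&0&1&0\\
0&0&0&0&1&0\\
0&0&0&0&0&1\\
0&0&0&0&\frac12&\frac32\\
1&1&1&\frac12&0&0\\
1&1&1&\frac12&0&0
\end{pmatrix}. \tag{1}
$$

The profile is indivisible, since the closed walk $5\to3\to6\to1\to5\to2\to5\to4\to5$ visits every alternative. Two properties can be read off (1).

**(A)** Alternatives 5 and 6 have the same row and the same totals.

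**(B)** Alternatives 1, 2, 3 have the same column and the same totals, and their rows coincide up to interchanging the entries in positions 5 and 6.

## 4 Self-Consistent Monotonicity

The *record* of $i$ is the multiset of pairs $(a_{ik}^p,k)$, one for each comparison of $i$ with another alternative $k$.

**Self-consistent monotonicity** [1, 2]. *Delete some wins, possibly none, from the record of $i$, and some losses, possibly none, from the record of $j$. Suppose the remaining items can be matched one-to-one so that $a\ge b$ and $s_k\ge s_l$ whenever an item $(a,k)$ of $i$ is matched with an item $(b,l)$ of $j$. Then $s_i\ge s_j$. If something was deleted, or one of these inequalities is strict, then $s_i>s_j$.*

**Self-consistency** [2] is the same requirement restricted to the case where nothing is deleted, so SCM implies it. Following [1], we call an application of either axiom a *confrontation* of $i$ with $j$.

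## 5 Win-Loss Combining Procedures Violate Self-Consistency

We first restate the definitions of [1]. The functions in them are arbitrary and may depend on the profile. For a vector $x\in\mathbb R^n$, put

$$W_i(x)=\langle (a_{ij},x_j)\mid j\in J\rangle,\qquad L_i(x)=\langle (a_{ji},x_j)\mid j\in J\rangle .$$

**Definition 1.** A pair of vectors $(w,\ell)$ is *derived from* a pair $(w',\ell')$ if, for some functions $f,g,\alpha,\beta$,

$$w_i=\frac{f(W_i(w'))}{\alpha(c_i^+,c_i^-)},\qquad \ell_i=\frac{g(L_i(\ell'))}{\beta(c_i^-,c_i^+)},\qquad i\in J. \tag{2}$$

The *win-loss index of order zero* is the pair of all-ones vectors. An *index of order $k$* is a pair derived from an index of order $k-1$. An *index of infinite order* is a pair derived from itself. We call all these indices *basic*.

The index of order zero is derived from itself, with $f=g=\alpha=\beta=1$. Hence *every basic index is derived from a basic index*.

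**Definition 2.** A scoring procedure is *win-loss combining* if for each profile there are basic indices $(w^1,\ell^1),(w^2,\ell^2),\ldots$ and functions $\varphi,\psi,h$ such that, for all $i\in J$,

$$s_i=h\bigl(\varphi(w_i^1,\ell_i^1,w_i^2,\ell_i^2,\ldots),\ \psi(w_i^1,\ell_i^1,w_i^2,\ell_i^2,\ldots)\bigr). \tag{3}$$

**Theorem 1.** *Every win-loss combining scoring procedure defined on the set of indivisible profiles violates self-consistency, and therefore SCM.*

**Proof.** Take the profile of Section 3. By (A) and (2), $w_5=w_6$ in every basic index.

Let $(w,\ell)$ be a basic index, derived from the basic index $(w',\ell')$. Since $w'_5=w'_6$, property (B) shows that alternatives 1, 2, 3 have the same $W_i(w')$, the same $L_i(\ell')$ and the same totals. By (2) they have the same $w_i$ and the same $\ell_i$. This holds for every basic index, so (3) gives

$$s_1=s_2=s_3. \tag{4}$$

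Now suppose that the procedure is self-consistent, and make three confrontations.

* *4 with 3.* Both beat 6. In their other comparisons, 4 draws with 5 and 6, while 3 loses to them. Hence $s_4>s_3$.
* *6 with 5.* The second individual treats them alike. For the first, 6 loses to 3 and 4, while 5 loses to 1 and 2. Here $s_3=s_1$ and $s_4>s_3=s_2$. Hence $s_6>s_5$.
* *3 with 1.* The second individual treats them alike. For the first, 3 beats 6, while 1 beats 5. Hence $s_3>s_1$.

The last inequality contradicts (4). ∎

The advantage of 4 reaches 3 along the path $4\to6\leftarrow3$, whose arrows point in opposite directions. As explained in [1], the axiom responds to such paths, whereas separately computed win-scores and loss-scores do not.

## 6 The Size of the Example

### 6.1 Other Numbers of Alternatives and Individuals

**Proposition 2.** *Fix $n\ge6$ and $m\ge2$, or $n\ge7$ and $m=1$. Every win-loss combining procedure defined on the indivisible profiles with $n$ alternatives and $m$ individuals violates SCM.*

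**Proof.** For $m\ge2$, extend the profile of Section 3. The second individual reports that each new alternative draws with 5 and 6, and any new individuals report nothing. Indivisibility, (A), (B) and the three confrontations are preserved.

For $m=1$, keep the four comparisons of the first individual and let that individual also report:

> 5 and 6 beat 7; 7 beats 1, 2, 3, 4; 4 beats 1, 2, 3.

Any further alternatives draw with 7. This profile is indivisible and satisfies (A) and (B), so (4) holds. Both 4 and 3 beat 6 and lose to 7. The other results of 4 are wins, and the other result of 3 is a loss, so SCM gives $s_4>s_3$. The remaining two confrontations are as before, with the added comparisons matched identically. ∎

For $n=7$, the last profile has $a_{ij}=\max(a_{ij}-a_{ji},0)$ for all $i,j$. So the argument, like the original one, also covers Taylor's procedure, which replaces $A$ by the matrix of these net margins [1, Section 6.3].

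### 6.2 Five Alternatives Are Not Enough

For an indivisible profile, the equations

$$c_i^+=\sum_{j\ne i}(a_{ij}+a_{ji})\,\frac{s_i}{s_i+s_j},\qquad i\in J,$$

have a unique positive solution with $\sum_i s_i=1$ [6, 7]. This defines *Zermelo's procedure*, which satisfies SCM [1, Section 10]. By uniqueness, its scores are invariant under the *automorphisms* of $A$, that is, the permutations $\pi$ with $a_{\pi(i)\pi(j)}=a_{ij}$ for all $i,j$.

**Proposition 3.** *On indivisible profiles with $2\le n\le5$ and any $m$, Zermelo's procedure is win-loss combining. Hence no such profile can take the place of the one in the proof of Theorem 1.*

The proof uses the freedom, granted in [1], to choose the functions separately for each profile. It merges alternatives with equal rows repeatedly, a device similar to state amalgamation in symbolic dynamics [8].

**Proof.** Let $\sim_0$ be equality on $J$. Write $i\sim_{t+1}j$ if $i$ and $j$ have the same totals and, within each class of $\sim_t$, the entries of row $j$ are a rearrangement of those of row $i$. These equivalence relations increase with $t$, so they stabilize at a relation $\sim$. It has two properties.

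(a) $i\sim j$ if and only if the totals of $i$ and $j$ agree and their rows agree up to rearrangement within each class of $\sim$.

(b) $i\sim j$ implies $a_{ij}=0$. This follows by induction on $t$: if $i\sim_{t+1}j$, then $a_{ij}=a_{jk}$ for some $k\sim_t j$.

Define $\approx$ in the same way using columns.

Let $[j]$ be the $\sim$-class of $j$. Label the distinct multisets $\langle(a_{ij},[j])\mid j\in J\rangle$ and the distinct pairs of totals by different primes. Let $w_i$ be the label of the multiset of $i$ divided by the label of its totals. By (a), $w_i=w_j$ exactly when $i\sim j$. Therefore $W_i(w)$ determines the numerator of $w_i$, and $w$ satisfies (2) with $w'=w$. Constructing $\ell$ from $\approx$ likewise, we obtain an index $(w,\ell)$ of infinite order.

It remains to show that $s_i$ is a function of $(w_i,\ell_i)$. For this it suffices to prove that two alternatives related by both $\sim$ and $\approx$, say 1 and 2, are exchanged by an automorphism. By (b), $a_{12}=a_{21}=0$. If their rows and their columns coincide, the transposition $(1\,2)$ will do. Otherwise, transposing $A$ if necessary, assume that their rows differ.

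The rows can differ only in positions 3, 4, 5. A rearrangement cannot change exactly one entry of a class. So they differ in two or three positions, all in one class.

Suppose they differ in three. By (b), $a_{1k}+a_{2k}=c_k^-$ for $k=3,4,5$, and these totals have a common value $\sigma$. The map $x\mapsto\sigma-x$ then preserves the multiset $\langle a_{13},a_{14},a_{15}\rangle$, so it fixes the median. The rows therefore agree at the position of the median, a contradiction.

So they differ in exactly two positions, say 3 and 4. If $n=4$, omit everything involving 5 in what follows. We have $3\sim4$ and

$$a_{13}=a_{24}\ne a_{14}=a_{23},\qquad a_{15}=a_{25},\qquad a_{34}=a_{43}=0 .$$

From $c_3^-=c_4^-$ we get $a_{53}=a_{54}$. Hence $5\not\sim1$, since otherwise (a) and (b) would make $(a_{53},a_{54})$ a rearrangement of $(a_{13},a_{14})$.

Applying (a) to $3\sim4$ now gives $a_{35}=a_{45}$, and shows that $(a_{41},a_{42})$ is either $(a_{32},a_{31})$ or $(a_{31},a_{32})$. In the latter case, $1\approx2$ gives

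$$\langle a_{31},a_{31},a_{51}\rangle=\langle a_{32},a_{32},a_{52}\rangle,$$

so $a_{31}=a_{32}$. In both cases, then, $a_{41}=a_{32}$ and $a_{42}=a_{31}$. Finally, $c_1^-=c_2^-$ gives $a_{51}=a_{52}$. Together these equalities say that $(1\,2)(3\,4)$ is an automorphism. ∎

## 7 Concluding Remarks

Each confrontation in the proof of Theorem 1 matches only comparisons made by the same individual. The proof therefore also applies to the round-by-round form of self-consistency used by Csató [5].

Propositions 2 and 3 settle the matter for any fixed $m\ge2$ and $n\ge2$: a win-loss combining procedure satisfying SCM on the indivisible profiles exists if and only if $n\le5$. For a single individual they leave only the case $n=6$, which we have not treated.
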